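# Near-Optimal Rate Adaptation from Acknowledgements over an Unknown Stationary Gaussian Channel Process

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a transmitter that chooses from a continuum of rates and learns only whether each packet got through. A packet succeeds exactly when the channel quality supports its rate. The quality is an arbitrary normalized stationary Gaussian process, with no Markov or mixing assumption. The loss of a policy is its expected reward shortfall over $T$ slots against a transmitter that sees the channel. For known statistics, we determine the optimal loss $\mathrm{OPT}_T$ from the spectrum, up to logarithmic factors and an additive constant. For unknown statistics, we give one polynomial-time policy that, given $T$, loses $O((\ln T)^{32}(\mathrm{OPT}_T+1))$ uniformly over all these channels. On each fixed channel its loss per slot also converges to the optimum. No such uniform guarantee exists for Gilbert-Elliott channels, where a factor of order $T^{1/4}$ is unavoidable.**

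## I. Introduction

A wireless transmitter often has to choose its rate from acknowledgements alone. A cautious rate wastes capacity and hides improvements in the channel. A bold rate is informative but may lose the packet. The basic questions are how much throughput this dilemma must cost, and how much more it costs when the channel statistics are unknown.

Wu and Krishnamachari [1] studied these questions for two rates and a two-state Markov (Gilbert-Elliott) channel. They showed that it is optimal to send conservatively for $K$ slots after each failure. Given a bound on the channel memory, they learned an approximately optimal $K$. They left open how to remove that bound and how to learn faster.

A two-state chain stands in for a channel quality that is continuous and need not be Markov. In this paper we treat such a quality directly, taking it to be any stationary Gaussian process, and we use the undiscounted total reward. We prove two main results.

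- **Known channel.** Up to logarithmic factors, the optimal long-run loss per slot is the infimum, over frequency sets $U$, of the bandwidth of $U$ plus the root-mean-square amplitude of the channel outside $U$. A version of this formula holds at every horizon.
- **Unknown channel.** One policy, which knows the horizon but neither the mean nor the spectrum, loses at most a polylogarithmic factor times $\mathrm{OPT}_T+1$. The constants do not depend on the channel, and there is no additive exploration cost that grows as a power of $T$.

The second result holds whether the optimal loss is polylogarithmic, a small power of $T$, or nearly linear. Our logarithmic exponent is large, so the policy establishes what is possible and is not a practical design.

Earlier work treats more specific channel classes. Laourine and Tong [2] find threshold policies for a known Gilbert-Elliott channel. Ortner *et al.* [3] obtain $\tilde O(\sqrt T)$ regret for unknown finite-state Markov arms, with constants that depend on the chains. Aggarwal *et al.* [4] formulate rate adaptation over a known continuous Markov channel as a POMDP and compare a greedy rule numerically with genie-aided bounds. Maggi *et al.* [5] track the channel from acknowledgements by online convex optimization.

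Our feedback is also that of posted pricing, where the closest result is due to Paes Leme *et al.* [6]. For martingales with steps at most $\epsilon$, they obtain the worst-case loss $\tilde\Theta(\epsilon^{2/3})$ per round, even for unknown $\epsilon$. We recover this exponent for Gauss-Markov channels, but our guarantee adapts to the entire spectrum. Contextual pricing [7], [8], including its corrupted version [9], assumes known features. Here the features must be discovered, and a small covering dimension alone does not give small pricing loss [8].

We borrow several ideas. Percentile policies appear in [10], and charging loss to information about a coarse target appears in [11]. Our tracker combines ellipsoidal pricing [7], randomized thresholds [8], and the online Newton potential [12]. Doubling a guess under random checks is used in [6]. Two further ideas make learning possible. A frequency band of a Gaussian process that has been quiet stays quiet for a while. Also, our lower bound can be run as a test that detects too small a guess before it causes much harm.

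Section II gives the model, and Section III treats the known channel. Section IV develops conservative tracking policies, which Section V uses to learn an unknown channel. Section VI gives examples and the Gilbert-Elliott lower bound. Section VII concludes.

## II. Model

The channel quality $(G_t)_{t\in\mathbb Z}$ is a real stationary Gaussian process with mean $\mu$, normalized so that $E G_t^2\le1$. An example is the rescaled signal-to-noise ratio in decibels under log-normal shadowing [13]. Its spectral measure $F$ on $\mathbb R/\mathbb Z$ is defined by
$$\mathrm{Cov}(G_t,G_0)=\int e^{2\pi i\omega t}\,dF(\omega).$$
We assume nothing else about $F$.

In slot $t$ the transmitter picks a threshold $a_t\in\mathbb R$ and sends at rate $R(a_t)$. It then observes which of two outcomes occurred:

- Success, if $a_t\le G_t$. The reward is $R(a_t)$.
- Failure, if $a_t>G_t$. The reward is $-C$, where $C>0$.

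The function $R:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. So that the rate matters in the usual range of the channel, we assume $R(y)-R(x)\ge\rho(y-x)$ for $-9\le x\le y\le9$, where $\rho>0$.

A transmitter that sees $G_t$ earns $R(G_t)$. The loss in slot $t$ is therefore
$$\ell_t=\begin{cases}R(G_t)-R(a_t)&\text{on success},\\ R(G_t)+C&\text{on failure}.\end{cases}\tag{1}$$
For a possibly randomized policy, let $\mathrm{Loss}_T=E\sum_{t=1}^T\ell_t$. Let $\mathrm{OPT}_T$ be its infimum over policies that know $\mu$ and $F$. The letter $c$ denotes positive constants that depend at most on $C$ and $\rho$ and may change from line to line.

Define the *spectral complexity*
$$\Psi_n=\min\Big\{k+n\sqrt{F(U^c)}:\ k\ge1,\ U\text{ a union of }k\text{ closed arcs of length }1/n\Big\}.\tag{2}$$
Covering the circle, enlarging arcs and halving arcs give
$$1\le\Psi_m\le\Psi_n\le n\quad(m\le n),\qquad \Psi_{2n}\le2\Psi_n.\tag{3}$$

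## III. Optimal Loss for a Known Channel

In this section we show that $\Psi_T$ determines $\mathrm{OPT}_T+1$ up to powers of $\lambda=\ln(eT/\Psi_T)$.

### A. Lower Bound

*Lemma 3.1:* For any fixed numbers $a_1,\dots,a_n$,
$$\Pr\Big[\,|G_t-a_t|\le\frac{\Psi_n}{128n}\text{ for at least }n/2\text{ slots }t\le n\Big]\le2^{1-\Psi_n/128}.$$

*Proof:* Put $m=\lfloor\Psi_n/128\rfloor$ and $\delta=\Psi_n/(4n)$. We may assume $m\ge1$. We claim that, given $G$ at any $r<m$ fixed slots, the conditional variance of $G_t$ is at most $\delta^2$ for at most $n/8$ slots $t\le n$.

Suppose the set $D$ of such slots is larger. The conditional mean of $(G_t-\mu)_{t\in D}$ lies in a fixed subspace of dimension at most $r$. Let $\Pi$ be the orthogonal projection onto it, and let $v(\omega)=(e^{2\pi i\omega t})_{t\in D}$. Then
$$\int\|(I-\Pi)v(\omega)\|^2dF(\omega)=E\|(I-\Pi)(G_t-\mu)_{t\in D}\|^2\le|D|\delta^2.$$
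Hence $U=\{\omega:\|\Pi v(\omega)\|^2\ge|D|/2\}$ satisfies $F(U^c)\le2\delta^2$.

The large sieve inequality [14] states that, for points $\omega_j$ at mutual distance at least $1/n$,
$$\sum_j\Big|\sum_{t=1}^nb_te^{2\pi i\omega_jt}\Big|^2\le2n\sum_t|b_t|^2.$$
Apply it to an orthonormal basis of the range of $\Pi$. It shows that $U$ contains at most $4nr/|D|\le32m$ such points. So $64m$ arcs of length $1/n$ cover $U$, and $\Psi_n\le64m+\sqrt2\,n\delta<\Psi_n$. This contradiction proves the claim.

Let $Z=\{t\le n:|G_t-a_t|\le\delta/32\}$, and draw slots $t_1,\dots,t_m$ uniformly and independently. Given the earlier slots and the values of $G$ there, the claim gives $\Pr[t_j\in Z]\le1/8+1/32<1/4$. Thus $E(|Z|/n)^m\le4^{-m}$, and Markov's inequality gives $\Pr[|Z|\ge n/2]\le2^{-m}$. ■

*Theorem 3.2:* $\Psi_T\le c\lambda(\mathrm{OPT}_T+1)$.

*Proof:* We may assume $\Psi_T\ge1024$ and consider a deterministic policy. Let $\gamma>0$ be a small constant and put $\epsilon=\Psi_T/(128T)$. With probability at least $7/8$, at most $T/8$ slots have $|G_t|>8$. Suppose this holds and the realized loss is at most $\gamma\Psi_T/\lambda$.

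There are then at most $f=\gamma\Psi_T/(C\lambda)$ failures. A success with $|G_t|\le8$ and $G_t-a_t>\epsilon$ costs at least $\rho\epsilon$. For small $\gamma$, failures and such successes each occupy at most $T/8$ slots. Hence $|G_t-a_t|\le\epsilon$ in at least half the slots.

The feedback string determines all the thresholds. For small $\gamma$, the number of strings with at most $f$ failures is at most
$$(eT/f)^f\le\exp\big[(\gamma/C)(2+\ln(C/\gamma))\Psi_T\big]\le2^{\Psi_T/256}.$$
By Lemma 3.1 and a union bound, the supposed event has probability at most $2^{1-\Psi_T/256}\le1/8$. So the loss exceeds $\gamma\Psi_T/\lambda$ with probability at least $3/4$. ■

### B. A Percentile Policy

If $F=0$, the threshold $\mu$ has no loss. Otherwise put $\eta=\Psi_T/T$, and let $\sigma_t$ be the standard deviation of $G_t$ given the past feedback. The *percentile policy* chooses $a_t$ so that the conditional failure probability is
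$$p_t=\min\{1/16,\ \max(\sigma_t,\eta)\}.$$

*Theorem 3.3:* The percentile policy has $\mathrm{Loss}_T\le c\lambda^3\Psi_T$.

*Proof:* The past feedback restricts a Gaussian vector to a convex set, so the conditional density of $G_t$ is log-concave. A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$, and it has mass at most $e^{1-x}$ farther than $x\sigma$ from its mean [15]. The conditional loss in slot $t$ is therefore at most
$$(1+C)p_t+\min\{1,\sigma_t(2+\ln(1/p_t))\}\le c\lambda p_t.$$
It remains to prove $E\sum_tp_t\le c\lambda^2\Psi_T$.

Take an optimal set in (2) and add its reflection. This gives a symmetric union $U$ of at most $2\Psi_T$ arcs with $F(U^c)\le\eta^2$. Write $G=\mu+G'+G''$, where $G'$ and $G''$ are independent and have spectral measures $F|_U$ and $F|_{U^c}$. Define $W_t=\mu+G'_t+\eta\xi_t$ for $1\le t\le T$, with independent standard normal $\xi_t$. If $\Sigma'$ is the covariance matrix of $(G'_1,\dots,G'_T)$, then
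$$I(G;W)\le\tfrac12\ln\det(I+\Sigma'/\eta^2).$$

On an arc with center $\omega_0$, the first $r=\lceil c\lambda\rceil$ Taylor terms of $e^{2\pi i(\omega-\omega_0)t}$ have error at most $\pi^r/r!\le\eta^2$. So every vector $(e^{2\pi i\omega t})_{t\le T}$ with $\omega\in U$ is within $\eta^2\sqrt T$ of one subspace of dimension $d\le2r\Psi_T$. The eigenvalues of $\Sigma'$ beyond the largest $d$ thus sum to at most $T\eta^4$. Since $\mathrm{tr}\,\Sigma'\le T$, concavity gives
$$2I(G;W)\le d\ln\Big(1+\frac{T}{d\eta^2}\Big)+T\eta^2\le2r\Psi_T\ln(1+\eta^{-3})+\Psi_T\le c\lambda^2\Psi_T.\tag{4}$$

Put $\Delta=4\eta\sqrt\lambda$. Let $\beta_t$ be the probability that $|G_t-W_t|>\Delta$ given the past feedback. As $G_t-W_t$ is centered Gaussian with variance at most $2\eta^2$, we have $E\beta_t\le\eta$.

Call slot $t$ *informative* if $\sigma_t\ge16\Delta$ and $\beta_t\le p_t/4$. In such a slot, the event $\{W_t<a_t+\Delta\}$ has conditional probability at most $p_t+2\Delta/\sigma_t+\beta_t\le1/4$. Given also a failure, its probability is at least $3/4$. By Pinsker's inequality, the feedback in this slot carries at least $p_t/2$ nats about $W$.

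By the chain rule, informative slots contribute at most $2I(G;W)$ to $E\sum_tp_t$. Every other slot has $p_t\le16\Delta+4\beta_t$, so these contribute at most $c\lambda\Psi_T$. Now (4) completes the proof. ■

Restarting a policy shows that $\mathrm{OPT}_T$ is subadditive, so $\ell^*=\lim_T\mathrm{OPT}_T/T$ exists. With $|U|$ denoting Lebesgue measure, define
$$\psi=\inf_{U\text{ Borel}}\Big(|U|+\sqrt{F(U^c)}\Big).$$

*Corollary 3.4:* With both bounds read as zero when $\psi=0$,
$$\frac{\psi}{c\ln(e/\psi)}\le\ell^*\le c\,\psi\ln^3(e/\psi).$$
In particular, $\ell^*=0$ if and only if $F$ is singular with respect to Lebesgue measure.

*Proof:* Clearly $\Psi_T/T\ge\psi$. Every Borel set can be approximated by finite unions of arcs in the measure $|\cdot|+F$, so $\Psi_T/T\to\psi$. Apply Theorems 3.2 and 3.3. Finally, $\psi=0$ is equivalent to singularity. ■

## IV. Conservative Tracking Policies

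In this section we construct an analogue of the $K$-conservative policy for a channel that is close to a combination of $d$ known waveforms. It keeps a safety margin $s_t$ and sends aggressively about once in $K=4/s_t$ slots.

From now on $L=\lceil\ln T\rceil$, and the proofs assume that $T$ exceeds a large absolute constant. Put $X_t=G_t/L$. Sending *at level* $b$ means choosing $a_t=Lb$.

Each elementary tail estimate below is used with failure probability at most $T^{-20}$. The whole analysis uses fewer than $T^{10}$ of them. "With high probability" means outside their exceptional events.

We write $E_t$ for expectation given the entire channel path and all coins before slot $t$. We use the following form of Freedman's inequality [16]. If $Z_t$ is adapted, $|Z_t|\le b$ and $0<\gamma\le1/b$, then with high probability all partial sums satisfy
$$\sum Z_t\le\sum E_tZ_t+\gamma\sum E_tZ_t^2+20L/\gamma.\tag{5}$$
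This follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales. For $0\le Z_t\le b$, applying it to $\pm Z_t$ gives
$$\sum Z_t\le2\sum E_tZ_t+80bL,\qquad \sum E_tZ_t\le2\sum Z_t+80bL.\tag{6}$$

---
**Algorithm 1** Tracker for a block of $n\le T$ slots

**Input:** a tolerance $\eta\in[1/T,1]$ and features $x_t\in[-1,1]^d$, with $1\le d\le T$.

**Initialization:** $\theta=0$, $A=dI$, $\kappa=L^{-3}$, $J=2\ln(1+T)$.

**For** each slot $t$:

1. Set $f_t=\langle\theta,x_t\rangle$, $w_t=(x_t^\top A^{-1}x_t)^{1/2}$, $s_t=w_t+\eta$, $u_t=x_t/s_t$ and $p_t=s_t/4$.
2. With probability $p_t$, *send aggressively*. Draw $\zeta$ with density $1/(J(1+|\zeta|))$ on $[-T,T]$ and send at level $f_t+s_t\zeta$. Set
$$\hat y_t=J(1+|\zeta|)\big(\mathbf 1\{\text{success}\}-\mathbf 1\{\zeta\le0\}\big).$$
Update $A\leftarrow A+\kappa u_tu_t^\top$, and then $\theta\leftarrow\theta+\kappa\hat y_tA^{-1}u_t$.
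3. Otherwise set $\hat y_t=0$. Either stay idle, or *send conservatively* at level $f_t-2s_t$. After a conservative failure, update $\theta\leftarrow\theta-A^{-1}u_t$.
4. Record $\hat X_t=f_t+4\hat y_t$.

---

Since $w_t\le1$, we have $p_t\le1/2$. The choice to stay idle may be made arbitrarily, which will let two trackers share the channel.

Let $y_t=(X_t-f_t)/s_t$. In an aggressive slot, $\hat y_t$ is nonzero exactly when $\zeta$ lies between $0$ and $y_t$. If $|y_t|\le T$, integration gives
$$E_t\hat y_t=p_ty_t,\quad E_t|\hat y_t|=p_t|y_t|,\quad E_t\hat y_t^2\le p_tJ(1+y_t^2),\quad|\hat y_t|\le J(1+|y_t|).\tag{7}$$
In that case $E_t\hat X_t=X_t$.

Define the *cost* of a run as the number of aggressive slots, plus the number of conservative failures, plus
$$\sum_t\big(s_t(1+y_t^2)+|\hat y_t|\big).$$
A conservative success loses at most $Ls_t(y_t+2)$. Hence the loss in the slots that the tracker uses is at most $cL$ times its cost.

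*Theorem 4.1:* Fix the channel path. Suppose $|X_t-\langle\theta^*,x_t\rangle|\le\eta$ throughout the block for some $\|\theta^*\|_2\le1$. Put $\Lambda=\eta n+dL^4$. With high probability, the cost is at most $c\Lambda$ and $\max_ty_t^2\le c\Lambda/L^3$.

*Proof:* An aggressive slot with $w_t\ge\eta$ multiplies $\det A$ by at least $1+\kappa/4$. Also $\det(A/d)\le(\mathrm{tr}A/d^2)^d\le(1+T^3)^d$. So there are at most $cdL^4$ such slots. Slots with $w_t<\eta$ have $p_t\le\eta/2$. By (6), $\sum p_t\le c_1\Lambda$ for an absolute constant $c_1$, and there are at most $c\Lambda$ aggressive slots.

At the start of slot $t$, let
$$V_t=(\theta^*-\theta)^\top A(\theta^*-\theta),\qquad z_t=\langle\theta^*-\theta,u_t\rangle.$$
Then $V_1\le d\le\kappa\Lambda$ and $|z_t-y_t|\le1$. Since $u_t^\top A^{-1}u_t\le1$, we also have $|z_t|\le\sqrt{V_t}$.

A conservative failure implies $z_t<-1$. It changes $V$ by $2z_t+u_t^\top A^{-1}u_t\le-1$. An aggressive slot changes $V$ by at most
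$$D_t=\kappa z_t^2-2\kappa\hat y_tz_t+\kappa^2\hat y_t^2.$$
Put $D_t=0$ in the other slots.

Let $\bar V=2(1+2c_1)\kappa\Lambda$, and stop the process if $V$ exceeds $\bar V$. Until then $|y_t|\le1+\sqrt{\bar V}\le T$. From (7), $z_t^2-2y_tz_t\le1-y_t^2$ and $\kappa J\le1/2$, we get
$$E_tD_t\le\kappa p_t\Big(2-\frac{1+y_t^2}{2}\Big),\qquad E_t|D_t|\le7\kappa p_t(1+y_t^2),\qquad|D_t|\le b:=36\kappa J\bar V.$$
Apply (5) with $\gamma=1/(28b)$. If $N_t$ counts conservative failures through slot $t$, then
$$V_{t+1}+N_t+\frac\kappa4\sum_{v\le t}p_v(1+y_v^2)\le(1+2c_1)\kappa\Lambda+560bL\le\bar V.$$
The last step holds for large $T$ because $\kappa JL\le3/L$.

So the process never stops. We obtain $N_t\le\bar V$, $\sum s_t(1+y_t^2)\le c\Lambda$ and $y_t^2\le c\kappa\Lambda$. Finally, (6) and (7) give $\sum|\hat y_t|\le c\Lambda+cL^2\sqrt\Lambda\le c\Lambda$. ■

It matters below that the term $\eta n$ is not multiplied by a power of $d$.

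## V. Online Learning for an Unknown Channel

Two obstacles remain. We do not know which frequencies to use as features, and we do not know $\Psi_T$, which sets the amount of probing. Theorem 5.3 removes the first obstacle when an integer *budget* $B\in[1,T]$ bounds the complexity. Theorem 5.4 removes the second.

### A. Finding the Active Bands

Let $q=40L$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, and
$$\phi(x)=\operatorname{sinc}(x)\operatorname{sinc}(x/q)^q.$$
Then $|\phi(x)|\le\min\{1,(q/(\pi|x|))^q\}$. The Fourier transform $\hat\phi$ is the convolution of $\mathbf 1_{[-1/2,1/2]}$ with a probability density on $[-1/2,1/2]$. So $\hat\phi$ is nonnegative and vanishes outside $(-1,1)$, and its integer translates sum to one.

For odd $n\ge3$, define
$$Z^j_t=\frac1n\sum_{v\in\mathbb Z}\phi\Big(\frac{t-v}n\Big)e^{2\pi ij(t-v)/n}X_v.\tag{8}$$
By Poisson summation, this filter has frequency response $\Phi_j(\omega)=\sum_{l\in\mathbb Z}\hat\phi(n(\omega+l)-j)$. These responses are nonnegative and sum to one over $j$ modulo $n$. Each vanishes at distance $1/n$ or more from $j/n$.

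The real *bands* are $H^0=Z^0$ and $H^j=2\operatorname{Re}Z^j$ for $1\le j<n/2$. They sum to $X$. For $j\ge1$, the band $H^j$ is a centered stationary Gaussian process, with variance $\sigma_j^2$, say. Those with indices of the same parity have disjoint responses, so they are independent.

Suppose $\Psi_n\le B$. The optimal set in (2) meets the responses of at most $3B$ bands, and the other bands have total variance at most $B^2/n^2$. Thus
$$\sum_{j\ge1}\min(\sigma_j^2,z^2)\le4Bz^2\qquad\text{for all }z\ge\sqrt B/n.\tag{9}$$

A single path cannot reveal the variances $\sigma_j^2$ reliably, since a strong band may be quiet by chance. The next lemma makes this harmless.

*Lemma 5.1:* For any centered stationary Gaussian sequence $(H_i)$ and any $h>0$,
$$\Pr\Big[\max_{1\le i\le q}|H_i|\le h,\ \ |H_{q+1}|>17\sqrt q\,h\Big]\le2e^{-q}.$$

*Proof:* Let $Y_i=H_i+h\xi_i$ with independent standard normal $\xi_i$. Put $v=\mathrm{Var}(Y_{q+1}\mid Y_1,\dots,Y_q)$.

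Suppose $v\ge49h^2$. By stationarity, each $Y_i$ with $i\le q$ has conditional variance at least $v$ given $Y_1,\dots,Y_{i-1}$. Hence
$$0.68^q\Pr\Big[\max_{i\le q}|H_i|\le h\Big]\le\Pr\Big[\max_{i\le q}|Y_i|\le2h\Big]\le\Big(\frac4{7\sqrt{2\pi}}\Big)^q.$$
The probability on the left is therefore at most $e^{-q}$.

Suppose instead $v<49h^2$. Write the best predictor of $Y_{q+1}$ as $\sum b_iY_i$, and let $N=H_{q+1}-\sum b_iH_i$. Then $v=\mathrm{Var}\,N+h^2(1+\sum b_i^2)$. So $\sum|b_i|\le7\sqrt q$ and $\mathrm{Var}\,N\le49h^2$. The event in the lemma forces $|N|>10\sqrt q\,h$, which has probability at most $2e^{-q}$. ■

Consider a block $t_0<t\le t_0+n$, where $3q^2n\le t_0\le T$. Set
$$\tau=\frac{L^8\sqrt B}{n},\qquad\eta=\frac{L^{10}B}{n},\qquad \mathcal I=(t_0-2q^2n,\ t_0-qn]\cap\mathbb Z,\tag{10}$$
$$S_a=\{0\}\cup\Big\{j\ge1:\max_{t\in\mathcal I}|H^j_t|>a\tau\Big\}.$$
The *features of band $j$* are the $2q$ functions
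$$\Big(\frac{t-t_0}n\Big)^l\cos\frac{2\pi jt}n,\qquad\Big(\frac{t-t_0}n\Big)^l\sin\frac{2\pi jt}n,\qquad0\le l<q.$$

*Lemma 5.2:* Suppose $\Psi_n\le B$. With high probability, $|S_1|\le5B$, and $X$ is within $\eta$, throughout the block, of a combination of the features of the bands in $S_3$ whose coefficient vector has norm at most one.

*Proof:* With high probability, $|H^j_t|\le7\sqrt L\,\sigma_j$ for all $j\ge1$ and all $t$ in $\mathcal I$ or in the block. Every nonzero $j\in S_1$ then has $\sigma_j>\tau/L$. By (9), $|S_1|\le4B+1$.

Fix $t$ in the block and let $r_j=H^j_t\mathbf 1\{j\notin S_3\}$. The slots $t-2qni$, $1\le i\le q$, lie in $\mathcal I$. Lemma 5.1 along this progression, together with the preceding bound, gives $|r_j|\le c\sqrt L\min(\sigma_j,\tau)$ with high probability.

Within each parity class the $r_j$ are independent and symmetric. Apply Hoeffding's inequality to each class, conditionally on its absolute values. By (9), with high probability
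$$\Big|\sum_jr_j\Big|\le c\sqrt L\Big(\sum_jr_j^2\Big)^{1/2}\le cL\tau\sqrt B\le\eta/2.$$

It remains to approximate the bands in $S_3$. The uncentered spectral measure of $X$ is $F_X=(F+\mu^2\delta_0)/L^2$, which has mass at most $L^{-2}$. Put $x=(t-t_0)/n\in(0,1]$. In the spectral representation of $Z^j_t$, expand $e^{2\pi i(n\omega-j)x}$ in powers of $x$, using $|n\omega-j|\le1$. This gives
$$Z^j_t=e^{2\pi ijt/n}\sum_{l<q}b_{j,l}x^l+\varepsilon_{j,t},$$
where
$$E|b_{j,l}|^2\le\Big(\frac{(2\pi)^l}{l!}\Big)^2\int\Phi_j^2\,dF_X,\qquad \big(E|\varepsilon_{j,t}|^2\big)^{1/2}\le\frac{(2\pi)^q}{q!}\le T^{-40}.$$
In particular, $\sum_{j,l}E|b_{j,l}|^2\le c/L^2$. The coefficients are Gaussian, so with high probability each satisfies $|b_{j,l}|^2\le cL\,E|b_{j,l}|^2$. The real coefficient vector then has squared norm at most $4\sum|b_{j,l}|^2\le c/L\le1$. With high probability the remainders contribute at most $T^{-2}\le\eta/2$ in each slot. ■

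The learner estimates the bands from the tracker's own records. Time is counted from the learner's start.

---
**Algorithm 2** Band learner with budget $B$

**Initialization:** Run Algorithm 1 for $\min\{T,9q^2L^{10}B\}$ slots, with $d=1$, $x_t=0$ and $\eta=1$.

**Repeat** while the number $t_0$ of elapsed slots is less than $T$:

1. Let $n$ be the largest power of 3 with $3q^2n\le t_0$. Define $\tau,\eta,\mathcal I$ by (10).
2. For $t\in\mathcal I$ and $1\le j<n/2$, compute
$$\hat H^j_t=\frac2n\sum_{|v-t|\le qn}\phi\Big(\frac{t-v}n\Big)\cos\Big(\frac{2\pi j(t-v)}n\Big)\hat X_v.$$
3. Let $S=\{0\}\cup\{j:\max_{t\in\mathcal I}|\hat H^j_t|>2\tau\}$.
4. Run a fresh copy of Algorithm 1 for $n$ slots, with tolerance $\eta$ and the features of the bands in $S$.

---

The sums in step 2 use only slots $1,\dots,t_0$. Since $n>t_0/(9q^2)\ge L^{10}B$, we have $\eta\in[1/T,1]$. Also $d\le2qn\le T$. The block boundaries are deterministic, and there are at most $cL^3$ blocks.

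*Theorem 5.3:* If $t^*\le T$ and $\Psi_{t^*}\le B$, then with high probability Algorithm 2 has total cost at most $cL^{13}B$ in its first $t^*$ slots.

*Proof:* Call a block *good* if the conclusions of Theorem 4.1 hold for it, with $\Lambda\le cL^{12}B$ for the initial block and $\Lambda\le cL^{10}B$ for a later block. Good blocks have total cost at most $cL^{13}B$. Over any initial sequence of good blocks,
$$\sum_vs_v(1+y_v^2)\le cL^{13}B,\qquad\max_vy_v^2\le cL^9B.\tag{11}$$

Fix weights $g_v\in[-1,1]$. Consider the martingale $\sum_vg_v(\hat X_v-X_v)$, stopped just before (11) first fails. This is a valid stopping rule because $s_v$ and $y_v$ are predictable. By (7), the increments are at most $cL^{5.5}\sqrt B$ in absolute value, and their conditional variances sum to at most $cL^{14}B$. Apply (5) with both signs and $\gamma=1/(L^{6.5}\sqrt B)$. With high probability the stopped sums satisfy
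$$\Big|\sum_vg_v(\hat X_v-X_v)\Big|\le cL^{7.5}\sqrt B.\tag{12}$$
We use (12) for every weight sequence in step 2, with the factor $2/n$ removed.

We now show by induction that all blocks starting by slot $t^*$ are good. With high probability $|X_t|\le1$ for all $t\le T$, so the initial block is good by Theorem 4.1 with $\theta^*=0$.

Suppose all earlier blocks are good. By (12), replacing $X$ by $\hat X$ in step 2 causes an error of at most $cL^{7.5}\sqrt B/n\le\tau/2$. The weights omitted from (8) have absolute sum at most $c\pi^{-q}\le cT^{-40}$. With high probability the truncation error is thus at most $T^{-2}\le\tau/2$. Hence $|\hat H^j_t-H^j_t|\le\tau$ on $\mathcal I$, and
$$S_3\subseteq S\subseteq S_1.$$

By (3), $\Psi_n\le B$. Lemma 5.2 now gives the hypothesis of Theorem 4.1, with $d\le10qB$. Since $\eta n+dL^4\le cL^{10}B$, the current block is good with high probability. ■

### B. Finding the Budget

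A *monitor* is a copy of Algorithm 2 that stays idle whenever it is not aggressive. Its observable *score* is
$$Q_t=\sum_{v\le t,\ v\text{ aggressive}}(1+|\hat y_v|).$$
The score is at most the cost. Conversely, a low score certifies a low complexity, because the monitor has then predicted the channel well from few bits.

*Theorem 5.4:* For any channel and budget $B$, with high probability the following holds for all $t\le T$: if $Q_t\le L^{14}B$, then $\Psi_t\le L^{16}B/2$.

*Proof:* Fix $t$ with $\Psi_t>L^{16}B/2$. Then $t>L^{16}B/2$, and the tolerances in Algorithm 2 give $s_v\ge L^{12}B/t$ for all $v\le t$.

Let $Y_v=\min\{|\hat y_v|,J(1+L^3)\}$. Whatever the value of $y_v$, integration over $|\zeta|\le L^3$ gives
$$E_vY_v\ge p_v\min(|y_v|,L^3)\ge\tfrac14\min\big(|X_v-f_v|,\ L^{15}B/t\big).$$
By (6), with high probability $Q_t\le L^{14}B$ implies
$$\sum_{v\le t}\min\big(|X_v-f_v|,\ L^{15}B/t\big)\le8Q_t+cL^5\le12L^{14}B.$$
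In that case at least half of the slots $v\le t$ satisfy
$$|G_v-Lf_v|\le24L^{15}B/t\le\Psi_t/(128t).\tag{13}$$

Now fix the monitor's coins, which are independent of $G$. Its forecasts are determined by the feedback in its aggressive slots. If $Q_t\le L^{14}B$, there are at most $L^{14}B$ such slots. So $(f_v)_{v\le t}$ belongs to a fixed list of at most $2^{L^{14}B}$ sequences. By Lemma 3.1, the probability that some listed sequence satisfies (13) in half the slots is at most
$$2^{L^{14}B+1-\Psi_t/128}\le T^{-20}.$$
A union bound over $t$ completes the proof. ■

The final policy pairs the monitor with a *worker* that has a larger budget. The monitor then raises an alarm while the worker's guarantee is still valid.

If the budget becomes nearly linear in $T$, we treat whole policies as bandit arms, as in [1]. Let $\mathcal P_i$ be the finite set of deterministic policies for $2^i$ slots with thresholds in $2^{-i}\mathbb Z\cap[-i,i]$. We use Exp3 [17]. For any fixed table of rewards in $[0,1]$ with $N$ rounds and $M$ arms, its expected regret is $O(\sqrt{NM\ln M})$.

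---
**Algorithm 3** Monitored band learning, stopped after $T$ slots

**For** $B=1,2,4,\dots$, while $B\le T/L^{31}$, run a phase:

1. Start a monitor with budget $B$, and a worker running Algorithm 2 with budget $L^{16}B$.
2. In each slot draw $\chi$ uniformly from $[0,1]$. The monitor sends aggressively if $\chi<p_t^{\rm monitor}$. The worker sends aggressively if $\chi>1-p_t^{\rm worker}$. If neither does, the worker sends conservatively.
3. End the phase when the monitor's score exceeds $L^{14}B$.

**Final stage:** Take the largest $i\ge0$ with $2^i|\mathcal P_i|\le\sqrt T$. Divide slots $1,\dots,T$ into frames of length $2^i$. Run Exp3 on the remaining complete frames, with arms $\mathcal P_i$ and frame rewards rescaled to $[0,1]$. Use threshold $0$ in leftover slots.

---

*Theorem 5.5:* Algorithm 3 uses neither $\mu$ nor $F$ and performs polynomially many arithmetic operations in $T$.

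(a) For every $T\ge2$ and every channel of Section II,
$$\mathrm{Loss}_T\le c(\ln T)^{31}\Psi_T\le c(\ln T)^{32}(\mathrm{OPT}_T+1).$$

(b) For every fixed channel of Section II, $\mathrm{Loss}_T/T\to\ell^*$ as $T\to\infty$.

*Proof:* All dimensions, filter lengths and numbers of arms are at most $T$, which gives the running time. For bounded $T$, part (a) follows by enlarging $c$.

For each deterministic starting slot and each budget, consider the phase that would start there, using the coins of the corresponding slots and ignoring the ending rule. By stationarity and a union bound, Theorems 5.3 and 5.4 hold for all these phases. They therefore hold for the phases actually run. The exceptional events contribute at most $c$ to the expected loss.

Suppose a phase with budget $B$ lasts $t\ge2$ slots. Then $Q_{t-1}\le L^{14}B$, so Theorem 5.4 and (3) give
$$\Psi_t\le2\Psi_{t-1}\le L^{16}B.$$
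The bound $\Psi_t\le L^{16}B$ is trivial for $t=1$. Thus Theorem 5.3 covers the worker for the entire phase, and its loss is at most $cL\cdot L^{13}\cdot L^{16}B$. The monitor uses at most $L^{14}B+1$ slots. So the phase loses at most $cL^{30}B$.

If $B\ge\Psi_T$, Theorem 5.3 keeps the score below $L^{14}B$, and no alarm occurs. Every budget reached is therefore less than $2\Psi_T$. Together, the phases lose at most
$$cL^{30}\min\{\Psi_T,\ T/L^{31}\}.\tag{14}$$
The final stage is reached only if $2\Psi_T>T/L^{31}$. It then loses at most $(1+C)T\le cL^{31}\Psi_T$. With Theorem 3.2, this proves (a).

For (b), note that (14) is $o(T)$. Condition on the channel path and the start of the final stage. Against any fixed arm, Exp3 and the leftover slots add expected loss at most $cT^{3/4}\sqrt L$. Losses are nonnegative, so that arm's loss on the remaining frames is at most its loss on all frames. Hence
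$$\mathrm{Loss}_T/T\le2^{-i}\min_{\pi\in\mathcal P_i}\mathrm{Loss}_{2^i}(\pi)+o(1),$$
where $i\to\infty$ with $T$.

Fix a deterministic policy for $2^m$ slots, and round its finitely many thresholds down to multiples of $2^{-i}$. On every channel path its feedback is eventually unchanged, so its expected loss converges as $i\to\infty$. For large $i$, repeating the rounded policy gives a member of $\mathcal P_i$. Thus $\limsup_T\mathrm{Loss}_T/T\le2^{-m}\mathrm{OPT}_{2^m}$ for every $m$. Let $m\to\infty$ and use $\mathrm{Loss}_T\ge\mathrm{OPT}_T$. ■

## VI. Examples

Table I evaluates $\psi$ for small $\epsilon$, with frequencies taken in $[-1/2,1/2]$. In the first two rows, the least mass left outside a set of measure $b$ is of order $(\epsilon/b)^{\gamma-1}$ for $\epsilon\le b\le1/2$, with $\gamma=2$ in the first row. Balancing its square root against $b$ gives the entries. In the third row, taking $U$ to be the given set is optimal up to a constant factor.

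| Spectrum | Order of $\psi$ |
|---|---|
| Gauss-Markov, unit variance, correlation $1-\epsilon$ | $\epsilon^{1/3}$ |
| Density of order $\epsilon^{\gamma-1}(\epsilon+\lvert\omega\rvert)^{-\gamma}$, fixed $\gamma>1$ | $\epsilon^{(\gamma-1)/(\gamma+1)}$ |
| Mass $1/2$ spread evenly on any symmetric set of measure $\epsilon$, plus white noise of variance $\sigma^2\le1/2$ | $\epsilon+\sigma$ |

TABLE I. Optimal loss per slot, up to logarithmic factors

The first row has steps of order $\sqrt\epsilon$ and agrees with the exponent in [6]. The channel in the third row can change by a constant in every slot, so a bound based on step size does not detect that its loss is small. As a finite-horizon example, if $F$ consists of $k$ atoms, then $\Psi_T\le k$. Algorithm 3 then loses $O(k(\ln T)^{31})$ without knowing $k$ or the frequencies, and without any separation between them.

The Gaussian assumption cannot be dropped from Theorem 5.5(a). Keep the actions and the loss (1), but let $G_t\in\{0,1\}$ be a stationary Gilbert-Elliott channel.

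*Theorem 6.1:* For large $T$ and every policy, some such channel has $\mathrm{Loss}_T\ge T^{1/4}(\mathrm{OPT}_T+1)/c$.

*Proof:* Channel 0 stays in state 0 and has $\mathrm{OPT}_T=0$. Channel 1 changes state with probability $1/T$ in each slot. On channel 1, use the $K$-conservative policy with thresholds 0 and 1. It fails at most $T/K+1$ times and loses at most $K$ more per upward transition. Taking $K=\lceil\sqrt T\rceil$ gives $\mathrm{OPT}_T\le c\sqrt T$.

Let $N$ count the slots in which the given policy chooses $a_t>0$ on channel 0. Its loss there is at least $C\,EN$, so we are done if $EN\ge T^{1/4}$. Otherwise $N\le2T^{1/4}$ with probability at least $1/2$.

For $2\le u\le T$, channel 1 equals 0 before $u$ and 1 from $u$ to $T$ with probability at least $1/(2eT)$. On this path, with the same coins, the policy behaves as on channel 0 until its first positive threshold at or after $u$. It loses at least $\rho$ in each slot from $u$ until then.

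The slots in $[2,T]$ with $a_t\le0$ on channel 0 form at most $N+1$ runs. Summed over $u$, the delays are therefore at least $(T-1-N)_+^2/(2(N+1))$. So the loss on channel 1 is at least $T^{3/4}/c$. ■

## VII. Conclusion

For stationary Gaussian channel quality with sharp success thresholds, the spectrum determines the optimal loss of acknowledgement-based rate adaptation, up to logarithmic factors and an additive constant. A transmitter that does not know the statistics can match this loss to the same accuracy, with the logarithms now in $T$, and it needs no bound on the channel memory. Our analysis does not cover delayed acknowledgements, smooth packet-error curves, or non-Gaussian qualities such as Rayleigh power. These cases and the best logarithmic exponents remain for further work.

## References

[1] Y. Wu and B. Krishnamachari, "Online learning to optimize transmission over an unknown Gilbert-Elliott channel," *WiOpt*, 2012.

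[2] A. Laourine and L. Tong, "Betting on Gilbert-Elliott channels," *IEEE Transactions on Wireless Communications*, 2010.

[3] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *ALT*, 2012.

[4] R. Aggarwal, P. Schniter, and C. E. Koksal, "Rate adaptation via link-layer feedback for goodput maximization over a time-varying channel," arXiv:0903.4128, 2009.

[5] L. Maggi, B. Bonev, R. Wiesmayr, S. Cammerer, and A. Keller, "SINR estimation under limited feedback via online convex optimization," arXiv:2603.02061, 2026.

[6] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Learning to price against a moving target," *ICML*, 2021.

[7] M. C. Cohen, I. Lobel, and R. Paes Leme, "Feature-based dynamic pricing," *Management Science*, 2020.

[8] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," *SODA*, 2021.

[9] A. Krishnamurthy, T. Lykouris, C. Podimata, and R. Schapire, "Contextual search in the presence of adversarial corruptions," arXiv:2002.11650, 2020.

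[10] P. Mansourifard, T. Javidi, and B. Krishnamachari, "Percentile policies for tracking of Markovian random processes with asymmetric cost and observation," arXiv preprint, 2017.

[11] D. Russo and B. Van Roy, "Satisficing in time-sensitive bandit learning," *Mathematics of Operations Research*, 2022.

[12] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[13] M. Gudmundson, "Correlation model for shadow fading in mobile radio systems," *Electronics Letters*, 1991.

[14] H. L. Montgomery, "The analytic principle of the large sieve," *Bulletin of the American Mathematical Society*, 1978.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007, Section 5.

[16] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.

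[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.
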